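# THE CONTINUOUS-TIME LIMIT OF THE JOINT S&P 500/VIX ENTROPIC MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyon's minimum-entropy model fits S&P 500 (SPX) and VIX smiles exactly, but it lives on a grid of dates, where diffusion cannot be told from jumps. We determine its dynamics by letting the time step, which is also the VIX window, tend to zero. We assume that the local variance is bounded and regular, that the log-price has a regular density with Lipschitz logarithm, that the VIX stays in a compact subset of $(0,\infty)$ and has a bounded limiting density, and that a strict feasibility condition holds. We prove that the exactly calibrated model then exists for all small steps and converges in law to a Markov jump-diffusion, whose characteristics are the unique solution of an explicit convex problem. Given the SPX and the VIX, only one jump size is possible, and it is a nonincreasing function of the VIX.

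The limit can thus jump although the reference model is lognormal. Under the same assumptions we characterize the markets for which it does not, in which case it is Dupire's model. Jumps occur when the local variance is not dominated by the squared VIX in convex order. They also occur, even under such domination, when the local variance turns up in the right wing.

## 1. Introduction

SPX options and VIX options depend on the same dynamics, and a model used to hedge one with the other has to fit both. Much of the debate on this joint calibration has been about jumps. When paths are continuous, Dupire's local variance [9] is a conditional expectation of the instantaneous variance, and is therefore smaller in convex order. Guyon [14] identified this ordering as the condition for joint calibration with continuous paths when the VIX window is infinitesimal. He observed that its 30-day analogue is reversed in the market at short maturities, although for a window of positive length a reversal does not rule out continuous paths [1].

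Guyon [13, 15] then obtained an exact fit in discrete time. For each VIX window he selects the calibrated law that is closest in relative entropy to a conditionally lognormal reference, and he glues these laws together. Acharya *et al.* [2] showed that the glued model also minimizes entropy over whole paths. One can fill in the gaps between the dates afterwards [4], or calibrate a diffusion from the start [12], but the modeler then chooses the type of path. To our knowledge it has not been determined which dynamics the entropy principle itself selects. Is the construction a discretized diffusion, as its reference suggests, or does it rely on hidden jumps?

In this article we answer the question in the limit of a vanishing window. All results are proved under Assumptions 1, 2 and 4: a regular SPX surface with bounded local variance and Lipschitz log-density, a VIX bounded away from zero and infinity with bounded limiting density, and strict feasibility.

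The first part deals with one period. We weight each log-return by its contribution to the log-contract, so that rare large returns remain visible in the limit. The calibrated laws then converge to the unique minimizer of a convex functional (Theorem 7). Given the log-price $x$ and the squared VIX $w$, a fraction $\theta(x,w)$ of the variance is diffusive. The rest is carried by a jump of a single size $\zeta(x,w)$, nonincreasing in $w$.

The second part deals with the glued model. We show that the minimizer has, locally, a nondegenerate diffusion part and no small jumps. We deduce that the glued models converge in law, along the full sequence, to a jump-diffusion (Theorem 12).

The third part locates the transition between diffusion and jumps. Theorem 13 gives a necessary and sufficient condition, and Corollary 14 gives conditions that can be read from the smiles. A weak decreasing skew leads to Dupire's model. A local variance that turns up in the right wing always leads to jumps.

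The closest results on small time steps concern Gantert's specific relative entropy [11] and its use in martingale transport by Benamou, Chazareix and Loeper [3]; see also [5]. Those works are about diffusions and have no VIX constraint. The diffusive term of our functional is Gantert's. Our calibration constraint is the forward equation of local Lévy models [6], and without jumps our problem reduces to a martingale Schrödinger bridge in the sense of Nutz and Wiesel [17]. We borrow two devices: diffusions stopped at an exponential time [7, 8], and the comparison of a minimizer with its translates, as in [18].

Section 2 sets the notation and Section 3 introduces the limit problem. Sections 4 to 6 prove convergence, Section 7 studies the jumps, and Section 8 concludes. Two constructions are deferred to the appendix.

## 2. Setting and notation

Rates, repos and dividends are zero. We work with the log-price $X=\ln S$ and the squared VIX $W=V^2$. Time runs over $[0,T]$ and is counted from the first maturity, so $X_0$ is random. We fix $\mathbb W=[w_-,w_+]\subset(0,\infty)$, identify measures with their densities, and let $C$ denote constants that may change from line to line.

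**Assumption 1.** *The SPX smiles are laws $\mu_t(dx)=p_t(x)dx$ with $\int(|x|+e^x)p_t<\infty$ and with $\int e^xp_t$ independent of $t$. They satisfy Dupire's equation*
$$\partial_tp=\tfrac12(\partial_x^2+\partial_x)(ap)\tag{2.1}$$
*in the sense of distributions, with a bounded local variance $a(t,x)$. The functions $a$ and $\ln p$ are Lipschitz on $[0,T]\times\mathbb R$ and have bounded second derivatives in $x$.*

This allows exponential tails and excludes Gaussian ones. It holds, for instance, if $p_0\propto1/\cosh 2x$ and $a$ is bounded away from zero and bounded with all its derivatives. Indeed $p_t/p_0$ then solves a uniformly parabolic equation with smooth bounded coefficients and initial value $1$.

Let $\tau=T/N$ be the VIX window, and call $0,\tau,\dots,T-\tau$ the grid dates. Put
$$d_t^\tau=\frac1\tau\int_t^{t+\tau}a(s,\cdot)\,p_s\,ds .$$

**Assumption 2.** *At each grid date the VIX smile is a law $\nu_t^\tau$ for $W$, carried by $\mathbb W$, with mean $\bar w_t^\tau=\int d_t^\tau$. There are laws $\nu_t$, $t\in[0,T]$, with uniformly bounded densities, such that the quantile function of $\nu^\tau_{t_\tau}$ converges uniformly to that of $\nu_t$ whenever $\tau\to0$ and $t_\tau\to t$.*

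The condition on the mean is the consistency relation (4.2) of [13]. It implies that $\nu_t$ has mean $\bar w_t=\int a(t,\cdot)\,d\mu_t$.

Let $Z$ be the log-return over one period. A law of $(X,W,Z)$ is *consistent* if
$$\mathbb E[e^Z|X,W]=1,\qquad \mathbb E[-2Z|X,W]=\tau W.\tag{2.2}$$
Let $\mathcal P_t^\tau$ be the set of consistent laws with $X\sim\mu_t$, $W\sim\nu_t^\tau$ and $X+Z\sim\mu_{t+\tau}$. The reference law of [13, (6.3)] is
$$\bar P_t^\tau=\mu_t(dx)\,\nu_t^\tau(dw)\,N_w^\tau(dz),\qquad N_w^\tau=\mathcal N(-\tau w/2,\tau w).$$
Let $H_t^\tau$ be the infimum of the relative entropy $H(P|\bar P_t^\tau)$ over $P\in\mathcal P_t^\tau$. When it is finite there is a unique minimizer $P_t^\tau$ [13, Section 5].

The *glued model* [13, Section 8] starts from $X_0\sim\mu_0$. Given the past, it draws $(W_i,X_{i+1}-X_i)$ from the law of $(W,Z)$ given $X=X_i$ under $P^\tau_{i\tau}$. We set $X^\tau_t=X_{\lfloor t/\tau\rfloor}$.

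We use the standard properties of $H$ [10]: convexity, joint lower semicontinuity, the chain rule, and the inequality $H(P|Q)\ge\mathbb E^P[F]-\ln\mathbb E^Q[e^F]$. Note also that $P\le CP'$ implies $H(P|Q)\le C'(1+H(P'|Q))$, with $C'$ depending only on $C$.

## 3. The instantaneous problem

### 3.1. Variance-weighted returns

Let $\ell(z)=e^z-1-z$. For $z\ne0$, let $k_z$ be the probability with density $|e^{z-y}-1|/\ell(z)$ on the interval between $0$ and $z$, and let $k_0=\delta_0$. Write $K_zg(x)=\int g(x+y)k_z(dy)$. Integration by parts gives
$$\varphi(x+z)-\varphi(x)-(e^z-1)\varphi'(x)=\ell(z)\,K_z(\varphi''-\varphi')(x).\tag{3.1}$$

A *plan* is a law $\Gamma$ of $(X,W,Z)$ on $\mathbb R\times\mathbb W\times\mathbb R$. We write $\rho$ for the law of $(X,W)$, $\gamma_x$ for the law of $(W,Z)$ given $X=x$, and $\kappa_{x,w}$ for the law of $Z$ given $(X,W)=(x,w)$. We put $\theta(x,w)=\kappa_{x,w}(\{0\})$. The kernel $\kappa_{x,w}$ describes how the variance $w$ is shared among jump sizes, size zero meaning diffusion. The *profile* of $\Gamma$ is the finite measure $D_\Gamma$ defined by
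$$\int g\,dD_\Gamma=\mathbb E^\Gamma[W\,K_Zg(X)].$$

If $P$ is consistent, then $\mathbb E[2\ell(Z)|X,W]=\tau W$. Hence
$$\hat P=\frac{2\ell(Z)}{\tau W}\,P$$
is a plan with the same law of $(X,W)$. Let $\alpha_0,\alpha_1$ be the laws of $X$ and $X+Z$ under $P$, and let $d=D_{\hat P}$. We call $(\alpha_0,\alpha_1,d)$ the *data* of $P$. Taking expectations in (3.1), we get
$$\alpha_1-\alpha_0=\tfrac\tau2(\partial_x^2+\partial_x)d.\tag{3.2}$$
No nonzero finite signed measure is annihilated by $\partial_x^2+\partial_x$, so (3.2) determines $d$. By (2.1), every $P\in\mathcal P_t^\tau$ satisfies $D_{\hat P}=d_t^\tau$.

### 3.2. Admissible plans and their cost

Let $c(z)=z^2/(2\ell(z))$, with $c(0)=1$. Since $1/c(z)=2\int_0^1(1-u)e^{uz}du$, the function $c$ decreases strictly from $+\infty$ to $0$, and $\ln c$ is $1$-Lipschitz. For a probability $\kappa$ with $\theta=\kappa(\{0\})$, put
$$j(\kappa)=\frac{\theta-1-\ln\theta}2+\frac12\int_{z\neq0}c\,d\kappa=\frac12\Big(-\ln\theta+\int c\,d\kappa-1\Big).\tag{3.3}$$

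**Definition 3.** *Let $\mathcal G_t$ be the set of plans with $X\sim\mu_t$, $W\sim\nu_t$ and $D_\Gamma=a(t,\cdot)p_t$. The cost of an arbitrary plan is*
$$I_t(\Gamma)=H(\rho\,|\,\mu_t\otimes\nu_t)+\mathbb E^\Gamma[j(\kappa_{X,W})].$$
*We set $I_t^*=\inf_{\mathcal G_t}I_t$ and $\bar\Gamma_t=\mu_t\otimes\nu_t\otimes\delta_0$.*

Both terms of $I_t$ are nonnegative and convex in $\Gamma$. For the second, this is because $j$ is convex and the kernel of a mixture is a pointwise mixture of the kernels.

**Assumption 4** (strict feasibility). *There is $\varepsilon_0\in(0,1)$ such that, for every $t$, some $\Gamma_t^0\in\mathcal G_t$ satisfies $\Gamma_t^0\ge\varepsilon_0\bar\Gamma_t$ and $I_t(\Gamma_t^0)\le1/\varepsilon_0$.*

Comparing $\rho$, $\theta$ and $\mathbb E[c(Z)]$ one at a time shows that, uniformly in $t$,
$$\tfrac12\Gamma_t^0\le\Gamma\le2\Gamma_t^0\quad\Longrightarrow\quad I_t(\Gamma)\le C.\tag{3.4}$$

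**Remark 5.** Assumption 4 holds if plans of bounded cost still exist after $a$ is stretched about $\bar w_t$ by a fixed factor larger than one: mix such a plan with $\bar\Gamma_t$. Here are two explicit cases.

(a) Suppose that $(w_+-w_-)|a-\bar w_t|\le\frac12\operatorname{Var}\nu_t$. Take $Z=0$, and give $\rho$ the density $1+(a-\bar w_t)(w-\bar w_t)/\operatorname{Var}\nu_t$ with respect to $\mu_t\otimes\nu_t$.

(b) Let $\kappa=\frac12(\delta_0+\delta_{-1})$. Let $\mu_t$ be the marginals of the Lévy process with generator $\frac{\bar w}2\int K_z(\varphi''-\varphi')\kappa(dz)$ and initial density proportional to $1/\cosh2x$. Let $\nu_t^\tau=\nu_t$ be uniform on a short interval centered at $\bar w$. Then all three assumptions hold, with $a=\frac{\bar w}{2}(1+(k_{-1}*p_t)/p_t)$ and $\Gamma_t^0=\mu_t\otimes\nu_t\otimes\kappa$. No function $a(t,\cdot)$ is constant, so for a short enough interval the convex ordering fails at every date.

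Assumptions 1, 2 and 4 are in force from now on. We drop the index $t$ when it is fixed.

### 3.3. One jump size for each VIX level

**Proposition 6.** *The cost $I_t$ has at most one minimizer in $\mathcal G_t$. For a minimizer,*
$$\kappa_{x,w}=\theta(x,w)\,\delta_0+(1-\theta(x,w))\,\delta_{\zeta(x,w)}\qquad\rho\text{-a.e.},\tag{3.5}$$
*where $\theta>0$, and $\zeta$ is nonzero and nonincreasing in $w$ on $\{\theta<1\}$.*

*Proof.* Finiteness of the cost gives $\theta>0$. Let $m_x=w1_{z\ne0}\,\gamma_x(dw,dz)$, and let $m'_x$ be the antitone quantile coupling of the two marginals of $m_x$. Replace the restriction of $\gamma_x$ to $\{z\ne0\}$ by $m'_x/w$. This preserves $\rho$, $\theta$ and the profile, and changes the cost by
$$\frac12\int\mu(dx)\int\frac{c(z)}w\,d(m'_x-m_x).$$
Both $c(z)$ and $1/w$ are strictly decreasing. By Hoeffding's covariance identity, $m_x'$ is the only coupling that minimizes the integral of their product. Hence $m_x=m'_x$ for almost every $x$. The first marginal of $m_x$ is absolutely continuous with respect to $\nu$, hence atomless, so $m_x$ lies on the graph of a nonincreasing function. This proves (3.5).

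The average of two minimizers is a minimizer. They have the same $\rho$ by strict convexity of the entropy, and then the same $\theta$ by strict convexity of $-\ln$. They have the same $\zeta$ because their average satisfies (3.5). □

## 4. Convergence of the one-period models

Fix $t$, a sequence $\tau\to0$, and grid dates $t_\tau\to t$. In this section and in the appendix, objects with a superscript $\tau$ are taken at the date $t_\tau$, and the others at $t$.

**Theorem 7.** *Under Assumptions 1, 2 and 4, $I_t$ has a unique minimizer $\Gamma_t^*$ in $\mathcal G_t$, and $H^\tau\to I_t^*$. In particular $P^\tau$ exists for small $\tau$. Moreover, the conditional laws $\gamma_x^\tau$ of $\hat P^\tau$ converge weakly, in $\mu_t$-measure, to those of $\Gamma_t^*$.*

The main difficulty is to match all three smiles exactly. We match them approximately with most of the mass, and absorb the error with the rest. Write $\|u\|=\sup|u|/p$. The following two lemmas are proved in the appendix.

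**Lemma 8.** *Let $\Gamma$ be a plan of finite cost with marginals $\mu,\nu$ and profile $bp$, where $b$ is bounded and Lipschitz. Let $\varepsilon>0$. For small $\tau$ there is a consistent law $P$ with $W\sim\nu^\tau$ and $H(P|\bar P^\tau)\le I(\Gamma)+\varepsilon$, whose data are continuous and within $\varepsilon$ of $(p,p,bp)$ in the norm $\|\cdot\|$.*

**Lemma 9.** *There are $\varepsilon_1>0$ and $C$ such that the following holds for small $\tau$. Let $(\alpha_0,\alpha_1,d)$ be continuous functions within $\varepsilon_1$ of $(p,p,\bar wp)$ that satisfy (3.2), $\int\alpha_0=1$ and $\int d=\bar w^\tau$. Then they are the data of a consistent law $P$ with $W\sim\nu^\tau$ and $H(P|\bar P^\tau)\le C$.*

*Proof of Theorem 7.* **Upper bound.** Let $\Gamma\in\mathcal G$ have finite cost, let $s\in(0,1)$, and put $u=s\varepsilon_0/2$. Define $\Gamma'$ by
$$(1-s)\Gamma+s\Gamma^0=(1-u)\Gamma'+u\bar\Gamma .$$
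Then $\Gamma'$ is a mixture of $\Gamma$ and, with weight at most $s$, of the plan $(\Gamma^0-\frac{\varepsilon_0}2\bar\Gamma)/(1-\frac{\varepsilon_0}2)$. By (3.4), $I(\Gamma')\le I(\Gamma)+Cs$. The marginals of $\Gamma'$ are $\mu,\nu$, and its profile is $(a-u\bar w)p/(1-u)$.

Apply Lemma 8 to $\Gamma'$ with $\varepsilon<u\varepsilon_1/2$. This gives a law $P'$ with data $(\alpha_0',\alpha_1',d')$. By Assumption 1, the triple $(p_{t_\tau},p_{t_\tau+\tau},d^\tau)$ tends to $(p,p,ap)$ in norm. Therefore
$$\frac1u\Big[(p_{t_\tau},p_{t_\tau+\tau},d^\tau)-(1-u)(\alpha_0',\alpha_1',d')\Big]$$
satisfies the hypotheses of Lemma 9 for small $\tau$. Let $P''$ be the resulting law. Then $(1-u)P'+uP''$ belongs to $\mathcal P^\tau$ and has entropy at most $I(\Gamma)+Cs+\varepsilon$. Hence $\limsup H^\tau\le I^*$.

**A bound for the kernels.** Compactify the $z$-axis, with $c(-\infty)=\infty$ and $c(\infty)=0$. For rational $u<1/2$ and integer $n\ge1$, consider
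$$\psi(z)=\min\Big(u+n|z|,\ \big(1-\tfrac1n\big)\frac{c(z)}2,\ n\Big),\qquad j_\psi(\kappa)=\int\psi\,d\kappa+\tfrac12\ln(1-2\psi(0)).$$
Each $j_\psi$ is bounded and weakly continuous. Letting $n\to\infty$ and then optimizing over $u$ shows that $\sup_\psi j_\psi\ge j$.

Put $F(z)=2\ell(z)\psi(z)/(\tau w)$. Then $F\le(1-\frac1n)z^2/(2\tau w)$. By dominated convergence, $\int e^FdN_w^\tau\to(1-2\psi(0))^{-1/2}$, uniformly in $w\in\mathbb W$. If $\kappa^\tau$ is the kernel of $\hat P^\tau$, we obtain, uniformly in $(x,w)$,
$$H\big(P^\tau(dz|x,w)\,\big|\,N_w^\tau\big)\ge j_\psi(\kappa^\tau_{x,w})-o(1).\tag{4.1}$$

**Lower bound.** Under $\hat P^\tau$, the vector $(X,\gamma^\tau_X,W,\kappa^\tau_{X,W},Z)$ is tight, since its last four components take values in compact spaces. Let $(X,U,W,\Xi,Z)$ be a subsequential limit in law. Testing against continuous functions shows that $U$ is the law of $(W,Z)$ given $(X,U)$, and that $\Xi$ is the law of $Z$ given $(X,U,W,\Xi)$. Let $\Gamma$ be the law of $(X,W,Z)$.

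For $g\in C_c(\mathbb R)$, the function $K_zg(x)$ extends continuously to $z=\pm\infty$, with $k_{-\infty}=0$ and $k_\infty(dy)=e^{-y}1_{y>0}dy$. Hence $D_\Gamma=ap$. This measure has mass $\bar w=\mathbb E[W]$, so $Z>-\infty$ almost surely. It integrates $e^x$, so $Z<\infty$ almost surely. Thus $\Gamma\in\mathcal G$.

Write $\mathsf I$ for mutual information. By the chain rule, $H^\tau$ is the sum of $\mathsf I(X;W)$ under $P^\tau$ and the mean of the left side of (4.1). The first term is unchanged if $X$ is replaced by $(X,\gamma_X^\tau)$, and it is lower semicontinuous. For the second, apply (4.1) to finitely many $\psi$ at a time, then use monotone convergence. Since $\kappa_{X,W}=\mathbb E[\Xi|X,W]$, we get
$$I^*\le I(\Gamma)\le \mathsf I\big((X,U);W\big)+\mathbb E[j(\Xi)]\le\liminf H^\tau\le I^* .\tag{4.2}$$
So $\Gamma$ is a minimizer, unique by Proposition 6, and $H^\tau\to I^*$.

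**Conditional laws.** Equality in (4.2) has two consequences. First, $W$ and $U$ are independent given $X$. Second, $\Xi(\{0\})=\theta(X,W)$, by strict convexity of $-\ln$. By (3.5), $\Xi$ is carried by $\{0,\zeta(X,W)\}$, so $\Xi=\kappa_{X,W}$. It follows that $U=\gamma_X$.

Thus $(X,\gamma^\tau_X)\to(X,\gamma_X)$ in law, while the law of $X$ converges in total variation. For a continuous test function $\phi$, approximate $x\mapsto\int\phi\,d\gamma_x$ in $L^1(\mu)$ by bounded continuous functions. This gives $\int\phi\,d\gamma^\tau_x\to\int\phi\,d\gamma_x$ in $L^1(\mu)$. □

## 5. Regularity of the optimal plan

To identify a limit process from its characteristics, we need bounds on $\Gamma^*=\Gamma_t^*$. Constants in this section do not depend on $t$. If $f$ is the density of $\rho$ with respect to $dx\,\nu(dw)$, then
$$I(\Gamma)=\iint\Big(f\ln\frac fp-\frac12f\ln\theta\Big)dx\,d\nu+\frac12\mathbb E^\Gamma[c(Z)]-\frac12 .\tag{5.1}$$
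The integrand is convex in $(f,f\theta)$, so one-sided derivatives can be taken under the integral by monotone convergence. We use two variations.

**(V1)** Moving mass from $(x,w,z)$ to $(x,w,0)$ changes the cost at the rate $\frac12(1-1/\theta-c(z))\le-\frac12c(z)$ per unit mass. If $\theta=1$, the reverse move has rate $\frac12c(z)$.

**(V2)** Let $\nu(B)>0$, let $m_B$ be the mean of $\nu(\cdot|B)$, and put
$$\beta_B(w)=\frac{(w-m_B)1_B(w)}{\int_B(w'-m_B)^2\nu(dw')}.$$
Then $\int\beta_B\,d\nu=0$ and $\int w\beta_B\,d\nu=1$. Since $\nu$ has a bounded density, $|\beta_B|\le C\nu(B)^{-3}$. If $\int u=0$, adding $u(x)\beta_B(w)\,dx\,\nu(dw)\,\delta_0(dz)$ preserves both marginals and adds $u$ to the profile. Suppose that $u$ is bounded with compact support, and that $f,\theta$ are bounded away from $0$ and $\infty$ on $\operatorname{supp}u\times B$. Then small multiples of this variation preserve positivity, and the cost changes at the rate
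$$\iint u\,\beta_B\,G\,dx\,d\nu,\qquad G=\ln f-\tfrac12\ln\theta-\frac1{2\theta}.$$

**Lemma 10.** *For each $R$ there are $l_0>0$ and $C_R$ with the following property. For $|x_0|\le R$, write $J_l=(x_0-l,x_0+l)$. There is a set $B$ with $\nu(B)\ge1/C_R$ such that, for the plan $\Gamma^*$ and all $w\in B$:*

(i) *$f(\cdot,w)$ and $\theta(\cdot,w)$ lie in $[1/C_R,C_R]$ almost everywhere on $J_{l_0}$;*

(ii) *their logarithms have essential oscillation at most $C_R\sqrt l$ on $J_l$, for $l\le l_0$.*

*Proof.* **Step 1: comparison with translates.** Let $\Gamma^\pm$ be obtained from $\Gamma^*$ by adding $\pm\delta$ to $X$, and let $\Gamma'$ be their average. Since $I(\Gamma^\pm)=I^*+\mathbb E[\ln p(X)-\ln p(X\pm\delta)]$, we have
$$\tfrac12\big(I(\Gamma^+)+I(\Gamma^-)\big)\le I^*+C\delta^2.\tag{5.2}$$
By Assumption 1, the $X$-density $p'$ and the profile $d'$ of $\Gamma'$ satisfy $|p'-p|+|d'-ap|\le C\delta^2p$. Define
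$$\Sigma=\Big[(p-p')+\big(ap-d'-\bar w(p-p')\big)\beta_{\mathbb W}(w)\Big]dx\,\nu(dw)\,\delta_0(dz).$$
The signed measure $\Gamma'+\Sigma$ satisfies the linear constraints of $\mathcal G$, and $|\Sigma|\le C\delta^2\bar\Gamma$. Take $s=C'\delta^2$ with $C'$ large, and $\delta$ small. Then $\Gamma''=\Gamma^0+\frac{1-s}s\Sigma$ is a plan to which (3.4) applies, and $(1-s)\Gamma'+s\Gamma''\in\mathcal G$. Hence $I^*\le I(\Gamma')+C\delta^2$. With (5.2), this gives
$$\tfrac12\big(I(\Gamma^+)+I(\Gamma^-)\big)-I(\Gamma')\le C\delta^2.\tag{5.3}$$

Let $f_\pm,\theta_\pm$ belong to $\Gamma^\pm$, and $\theta'$ to $\Gamma'$. The linear terms of (5.1) cancel in (5.3). The term $f\ln f$ contributes at least $\frac18(\sqrt{f_+}-\sqrt{f_-})^2$ to the integrand. The term $-\frac12f\ln\theta$ contributes
$$\frac14\sum_\pm f_\pm\,\ell\Big(\ln\frac{\theta_\pm}{\theta'}\Big)\ge\frac1C\min(f_+,f_-)\min\Big(1,\ln^2\frac{\theta_+}{\theta_-}\Big).$$
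Define
$$\begin{aligned}F(w)={}&\liminf_{\delta\to0}\frac1{4\delta^2}\int\Big[(\sqrt{f_+}-\sqrt{f_-})^2+\min(f_+,f_-)\min\Big(1,\ln^2\frac{\theta_+}{\theta_-}\Big)\Big]dx\\&+\int f\,(\ln_+f-\ln\theta)\,dx,\end{aligned}$$
where $\delta$ runs through a fixed sequence. Fatou's lemma, (5.3), the bound $I^*\le1/\varepsilon_0$ and the boundedness of $p$ give $\int F\,d\nu\le C_1$.

**Step 2: localization.** For almost every $w$, the function $\sqrt{f(\cdot,w)}$ has a weak derivative whose squared $L^2$ norm is at most $F(w)$. Take its continuous version. Then $x\mapsto\sqrt{f(x,\cdot)}$ is continuous into $L^2(\nu)$, so $\int f(x,w)\nu(dw)=p(x)$ for every $x$.

Let $q>0$ be a lower bound for $p$ on $[0,T]\times[-R,R]$. Put $M=2C_1/q$, $l_0=1/(16M)$ and
$$B=\{w:\ f(x_0,w)\ge q/4,\ \ F(w)\le Mf(x_0,w)\}.$$
Then $\int_Bf(x_0,w)\nu(dw)\ge q/4$. For $w\in B$, $l\le l_0$ and $x\in J_l$, the Cauchy–Schwarz inequality gives
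$$\Big|\sqrt{f(x,w)/f(x_0,w)}-1\Big|\le\sqrt{Ml}\le\tfrac14 .$$
In particular $f(x,w)\ge f(x_0,w)/2$.

Consequently, every truncation of $\ln\theta(\cdot,w)$ to an interval of length one has a weak derivative on $J_{l_0}$ with squared norm at most $2M$. Its oscillation on $J_l$ is at most $2\sqrt{Ml}<1$. The same bound therefore holds for $\ln\theta(\cdot,w)$ itself. This proves (ii).

The last term of $F$ shows that the mean of $\ln_+f-\ln\theta$ over $J_{l_0}$ is at most $M/l_0$. With (ii), this proves (i). Finally, $f(x_0,\cdot)\le C_R$ on $B$ gives the lower bound on $\nu(B)$. □

**Proposition 11.** *For each $R$ there is $l_R>0$, independent of $t$, such that $\int w\,\theta(x,w)\,\rho(dw|x)\ge l_R$ for almost every $|x|\le R$, and*
$$\Gamma^*\big(|X|\le R,\ 0<|Z|\le l_R\big)=0 .$$

*Proof.* The first claim follows from Lemma 10(i). For the second, fix $|x_0|\le R$ and $l\le\min(l_0,1/2)$. Let $\Gamma_A$ be the restriction of $\Gamma^*$ to
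$$A=\{X\in J_l,\ X+Z\in J_l,\ Z\ne0\},$$
and let $m$ be its mass. Let $\Gamma_A'$ be obtained from $\Gamma_A$ by setting $Z=0$. The difference of profiles $u=D_{\Gamma_A}-D_{\Gamma'_A}$ is bounded and carried by $J_l$, with $\int u=0$ and $\int|u|\le2w_+m$.

Move a fraction $s$ of $\Gamma_A$ to $\Gamma'_A$, and restore the profile by (V2), using $su$ and the set $B$ of Lemma 10. For small $s$ the result lies in $\mathcal G$. On $A$ we have $c(Z)\ge c(1)>1/2$. For $w\in B$, the oscillation of $G(\cdot,w)$ on $J_l$ is at most $C_R\sqrt l$. The derivative of the cost at $s=0$ is therefore at most
$$-\tfrac14m+C_R\sqrt l\,m .$$
If $l$ is small, depending only on $R$, optimality forces $m=0$. A finite covering of $[-R,R]$ completes the proof. □

## 6. The multi-maturity limit

Let $\rho_t,\theta_t,\zeta_t,\gamma_{t,x}$ belong to $\Gamma_t^*$. Define a diffusion coefficient and a jump kernel by
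$$\sigma^2(t,x)=\int w\,\theta_t\,\rho_t(dw|x),\qquad n(t,x,dz)=\int_{\{\theta_t<1\}}\frac{w(1-\theta_t)}{2\ell(\zeta_t)}\,\delta_{\zeta_t}(dz)\,\rho_t(dw|x).$$
By (3.1), the corresponding generator is
$$\begin{aligned}\mathcal A_t\varphi(x)&=\frac{\sigma^2}2(\varphi''-\varphi')(x)+\int\big[\varphi(x+z)-\varphi(x)-(e^z-1)\varphi'(x)\big]n(t,x,dz)\\&=\frac12\int w\,K_z(\varphi''-\varphi')(x)\,\gamma_{t,x}(dw,dz).\end{aligned}\tag{6.1}$$
By Theorem 7, $\gamma_{t,x}$ is a limit in measure of jointly measurable kernels, so we may choose it jointly measurable. We modify it on a null set so that the bounds of Proposition 11 hold everywhere. Then $\sigma^2$ is locally bounded away from zero, and the jump intensity $\lambda=n(t,x,\mathbb R)$ is locally bounded.

**Theorem 12.** *Under Assumptions 1, 2 and 4, the glued model exists for all small $\tau$. As $\tau\to0$:*

(i) *$X^\tau$ converges in law, in the Skorokhod topology, to the unique solution $X$ of the martingale problem for $(\mathcal A_t)$ with initial law $\mu_0$. This process is Markov, $e^X$ is a martingale, and $X_t\sim\mu_t$ for all $t$.*

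(ii) *Jointly with (i), for bounded continuous $\phi$,*
$$\tau\sum_i\phi(X_i,W_i)\longrightarrow\int_0^T\!\!\int\phi(X_t,w)\,\rho_t(dw|X_t)\,dt .$$

(iii) *The rescaled entropy $\tau\sum_iH^\tau_{i\tau}$ tends to $\int_0^TI_t^*\,dt$.*

*Proof.* Every sequence of grid dates has a convergent subsequence. Theorem 7 therefore gives $\limsup_{\tau\to0}\max_iH^\tau_{i\tau}\le1/\varepsilon_0$. This proves existence, and (iii) follows by dominated convergence.

**Tightness.** By (2.2), $e^{X_i}$ and $X_i+\frac\tau2\sum_{k<i}W_k$ are martingales. For stopping times $T_1\le T_2\le (T_1+\delta)\wedge T$, it follows that
$$\mathbb E\big[\ell(X^\tau_{T_2}-X^\tau_{T_1})\big]\le\tfrac12w_+(\delta+\tau).$$
Taking $T_1=0$ and an exit time $T_2$ shows that $\sup_t|X_t^\tau|$ is tight. Aldous's criterion [16, Theorem VI.4.5] then gives tightness of $X^\tau$. The same bound shows that a limit point $X$ has no fixed discontinuity. Hence $X_t\sim\mu_t$, and $e^X$ is a martingale by uniform integrability.

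**Identification.** Define $\mathcal A_t^\tau$ by the second line of (6.1), using the conditional laws of $\hat P^\tau_{\tau\lfloor t/\tau\rfloor}$. For $\varphi\in C_c^\infty$, (3.1) shows that
$$\varphi(X^\tau_t)-\int_0^t\mathcal A^\tau_s\varphi(X^\tau_s)\,ds$$
is a martingale along the grid. The functions $\mathcal A^\tau\varphi$ are uniformly bounded, and they converge to $\mathcal A\varphi$ in $L^1(\mu_t(dx)dt)$ by Theorem 7. The laws of $X_t^\tau$ and $X_t$ are bounded by $C\mu_t$. We may therefore replace $\mathcal A^\tau\varphi$ and $\mathcal A\varphi$ by one bounded continuous function, up to an arbitrarily small error in $L^1$, and pass to the limit. So $X$ solves the martingale problem.

The same argument gives (ii). Indeed, replacing each $\phi(X_i,W_i)$ by its conditional mean given $X_i$ changes the left side by $O(\sqrt\tau)$ in $L^2$.

**Uniqueness.** We use the following fact [19, Exercise 7.3.3]. In dimension one, the martingale problem of a diffusion is well posed if its coefficients are bounded and measurable and its diffusion coefficient is bounded away from zero. The same then holds for the stopped problem.

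Take any solution for $(\mathcal A_t)$, from any initial condition, and stop it when it leaves $(-R,R)$. Until then its jump measure has compensator $n\,dt$, with bounded intensity $\lambda$; set $\lambda=0$ afterwards. If $T_1$ is the first jump time, then $1_{t<T_1}\exp(\int_0^t\lambda\,ds)$ is a bounded martingale. Under the probability that it defines, the stopped process is a diffusion with coefficient $\sigma^2$ and bounded drift $-\sigma^2/2-\int(e^z-1)\,n(dz)$. Its law is therefore determined.

Dividing by the exponential determines the original law before $T_1$, and the compensator determines the time and size of the jump. We repeat the argument after each of the finitely many jumps, and then let $R\to\infty$. Uniqueness from every initial condition also gives the Markov property. □

By (ii), the VIX does not survive as a separate factor: its time averages become functionals of the SPX path. The VIX smiles act on the limiting SPX only through the split between diffusion and jumps.

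## 7. When does the limit jump?

Call a date $t$ *diffusive* if $Z=0$ almost surely under $\Gamma_t^*$. At such a date the profile constraint gives $\sigma^2=a$. The expected number of jumps of $X$ is $\iint\lambda\,d\mu_t\,dt$. Hence $X$ has continuous paths if and only if almost every date is diffusive, and it is then Dupire's model.

Fix $t$, and let $w^*$ be the largest point of the support of $\nu$. When $e^h\in L^1(\nu)$, write $\Lambda_h(u)=\ln\int e^{h(w)+uw}\nu(dw)$. The derivative $\Lambda_h'$ is continuous, bounded and strictly increasing.

**Theorem 13.** *Under Assumptions 1, 2 and 4, the date $t$ is diffusive if and only if there are $h\in L^1(\nu)$ with $e^h\in L^1(\nu)$, and a continuous $g\in L^1(\mu)$, such that:*

(i) *$\Lambda_h'(g)=a$, and the measure $e^{h(w)+wg(x)-\Lambda_h(g(x))}\mu(dx)\nu(dw)$ has second marginal $\nu$;*

(ii) *for all $x$ and $z$,*
$$2w^*\big(K_zg(x)-g(x)\big)\le c(z).\tag{7.1}$$

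*The measure in (i) is then $\rho_t$.*

*Proof.* **Sufficiency.** Let $\rho$ be the measure in (i), and $r$ its density with respect to $\mu\otimes\nu$. Then $\rho\otimes\delta_0\in\mathcal G$. Let $\Gamma'\in\mathcal G$ have finite cost. By (3.3) and (7.1),
$$j(\kappa'_{x,w})\ge\frac12\int_{z\ne0}c\,d\kappa'_{x,w}\ge w\int(K_zg-g)(x)\,\kappa'_{x,w}(dz).$$
Also $H(\rho'|\mu\otimes\nu)\ge\int\ln r\,d\rho'$. Adding the two bounds,
$$I(\Gamma')\ge\int h\,d\nu-\int\Lambda_h(g)\,d\mu+\mathbb E^{\Gamma'}[WK_Zg(X)].$$
The last term equals $\int ga\,d\mu$, and all terms are finite. The right side is thus $\int\ln r\,d\rho=I(\rho\otimes\delta_0)$.

**Necessity.** Let $\Gamma^*=\rho\otimes\delta_0$. Let $r$ and $r^0$ be the densities, with respect to $\mu\otimes\nu$, of the laws of $(X,W)$ under $\Gamma^*$ and $\Gamma^0$. Along $(1-s)\Gamma^*+s\Gamma^0$, the second term of $I$ is at most $s/\varepsilon_0$. Optimality and monotone convergence then show that $(r^0-r)(1+\ln r)$ is integrable, with integral at least $-1/\varepsilon_0$. Since $r^0\ge\varepsilon_0$, we obtain $\ln r\in L^1(\mu\otimes\nu)$.

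To a tuple $(x,x',w_1,w_2,w_3)$ associate the signed measure
$$(\delta_x-\delta_{x'})\otimes\sum_{i\bmod3}(w_{i+1}-w_{i+2})\,\delta_{w_i}.$$
Adding it to $\rho$ preserves the marginals and the profile. Integrate it, with respect to $\mu^{\otimes2}\otimes\nu^{\otimes3}$, over any set of tuples for which $r\ge1/k$ at all six points. The result has a bounded density carried by $\{r\ge1/k\}$, so it is an admissible variation with either sign. It must therefore integrate $\ln r$ to zero.

Since the set and $k$ are arbitrary, $\ln r(x,\cdot)-\ln r(x',\cdot)$ is affine for almost every $(x,x')$. Fix a typical $x'$, put $h=\ln r(x',\cdot)$, and let $g(x)$ be the slope. Then $g=\int(\ln r-h)\beta_{\mathbb W}\,d\nu$ belongs to $L^1(\mu)$, and the constraints of $\mathcal G$ give (i) almost everywhere. Lemma 10(i) shows that $g$ is locally essentially bounded. Hence $g=(\Lambda_h')^{-1}(a)$ has a continuous version.

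Finally, fix $z\ne0$, a bounded interval $J$, and a set $B$ of positive measure on which $h$ is bounded. Move a small fraction of the mass on $J\times B$ from $0$ to $z$, and restore the profile by (V2) on $B$. Here $\int\beta_BG\,d\nu$ equals $g$ up to a constant. Optimality gives
$$\int_{J\times B}\Big[\tfrac12c(z)-w(K_zg-g)(x)\Big]d\rho\ge0 .$$
As $J$ and $B$ are arbitrary and $g$ is continuous, (7.1) follows. □

**Corollary 14.** *Under Assumptions 1, 2 and 4, the following hold at each date $t$.*

(i) *The variance rate carried by jumps satisfies*
$$\mathbb E^{\Gamma^*}[W1_{Z\ne0}]\ \ge\ \sup_{k}\Big\{\int(a-k)_+\,d\mu-\int(w-k)_+\,d\nu\Big\}.$$
*In particular, $t$ is not diffusive unless $a(t,X_t)$ is dominated by $\nu_t$ in convex order.*

(ii) *If $a(t,x_1)<\liminf_{x\to+\infty}a(t,x)$ for some $x_1$, then $t$ is not diffusive.*

(iii) *If $a(t,\cdot)$ is nonincreasing, with oscillation at most $\operatorname{Var}\nu_t/(6w_+)$, then $t$ is diffusive.*

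*Proof.* (i) Let $d_1$ be the profile of the restriction of $\Gamma^*$ to $\{Z\ne0\}$. Then $a\le\mathbb E[W|X=\cdot\,]+d_1/p$. Subtract $k$, take positive parts, integrate, and use Jensen's inequality.

(ii) Let $x_0$ minimize $a$ on $[x_1,\infty)$, and suppose that $t$ is diffusive. The function $g$ of Theorem 13 is a strictly increasing function of $a$. So $g-g(x_0)$ is nonnegative on $[x_0,\infty)$ and does not vanish identically there. By Fatou's lemma,
$$\liminf_{z\to\infty}\,(K_zg-g)(x_0)\ge\int_0^\infty\big(g(x_0+y)-g(x_0)\big)e^{-y}dy>0 .$$
Since $c(z)\to0$, this contradicts (7.1).

(iii) Put $\eta=1/(2w_+)$. Let $\mathcal H$ be the compact convex set of $\frac\eta2$-Lipschitz functions on $\mathbb W$ that vanish at $w_-$. For $h\in\mathcal H$, the functions $h(w)\pm\eta w/2$ are monotone, so
$$\Lambda_h'(-\eta/2)\le\bar w\le\Lambda_h'(\eta/2).$$
For $|u|\le3\eta/2$, the function $h(w)+uw$ oscillates by at most $1$, so $\Lambda_h''(u)\ge\operatorname{Var}\nu/3$. The oscillation of $a$ is at most $\eta\operatorname{Var}\nu/3$, and its mean is $\bar w$. Hence $g=(\Lambda_h')^{-1}(a)$ is well defined and nonincreasing, and oscillates by at most $\eta$.

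Let $m$ be the midpoint of the range of $g$. Map $h$ to the function
$$w\mapsto-\ln\int e^{w(g-m)-\Lambda_h(g)}\,d\mu,$$
normalized to vanish at $w_-$. This is a continuous map of $\mathcal H$ into itself, so it has a fixed point by Schauder's theorem. At the fixed point, the measure in Theorem 13(i) has a second marginal proportional to $e^{mw}\nu$. Its mean is $\int a\,d\mu=\bar w$, which forces $m=0$. So the marginal is $\nu$.

For $z>0$, the left side of (7.1) is nonpositive. For $z<0$, it is at most $2w_+\eta=1\le c(z)$. □

**Remark 15.** Take a U-shaped local variance in Remark 5(a). The convex ordering holds and $\mathcal G_t$ contains a plan without jumps, yet by Corollary 14(ii) the entropy does not select such a plan. The reason is that $c(z)\to0$ as $z\to+\infty$: under a lognormal reference, large upward jumps carry variance at almost no entropic cost. This is the counterpart, in the limit, of the lack of exponential integrability noted in [13, footnote 9].

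## 8. Conclusion

Under Assumptions 1, 2 and 4, we have identified the process to which the exactly calibrated SPX/VIX entropic model converges as the VIX window vanishes. It is a Markov jump-diffusion, with one jump size for each level of the SPX and the VIX. It is Dupire's model exactly when the condition of Theorem 13 holds at almost every date. The construction jumps when the convex ordering leaves it no choice, but also in markets where the ordering holds.

We have not obtained a rate of convergence, so the results do not quantify the distance to the model with a 30-day window. Gaussian tails for the log-price and an unbounded VIX are also outside our assumptions.

## 9. Appendix: Building consistent laws

*Proof of Lemma 8.* We first note that if $z<z'$ have the same sign, then $Y\sim k_z$ and $Y'\sim k_{z'}$ can be coupled with $|Y'-Y|\le z'-z$. Indeed, the likelihood ratio of $k_{z'}$ to $k_z$ is nondecreasing, so $Y$ is stochastically nondecreasing in $z$. The same is true of $z-Y$, whose density is proportional to $|e^u-1|$ between $0$ and $z$. The quantile coupling therefore works. The case where $z$ or $z'$ is zero is immediate.

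Fix a small $\delta>0$. Below, $O$ and $o$ refer to $\tau\to0$ with $\delta$ fixed, and are uniform in all other variables.

**Step 1: the jump sizes.** In each $\kappa_{x,w}$, move the mass of $[-\delta^2,\delta^2]$ to $0$. Add to every remaining jump an independent uniform variable on $[-\delta^2/2,\delta^2/2]$. Then mix the result with $\delta_0$, giving $\delta_0$ the weight $\delta$.

The new kernel $\kappa'$ has an atom $\theta'\ge\delta$ at $0$. The rest of it is carried by $\{|z|\ge\delta^2/2\}$ and has density at most $\delta^{-2}$. Since $\ln c$ is Lipschitz, $j$ is convex and $j(\delta_0)=0$,
$$\mathbb E[j(\kappa')]\le\mathbb E[j(\kappa)]+C\delta^2\,\mathbb E^\Gamma[c(Z)] .$$

**Step 2: the law.** Draw $(X,W)\sim\rho$. Let $W'\sim\nu^\tau$ be the image of $W$ under the quantile map, so that $W'-W=o(1)$. Given $(X,W)$, with $W'=w'$, put
$$n(dz)=\frac{w'}{2\ell(z)}1_{z\ne0}\,\kappa'_{X,W}(dz),\qquad\lambda=n(\mathbb R).$$
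The density of $n$ and the integral $\int(1+|z|+e^z)\,dn$ are $O(1)$. Draw $Z$ from $\tau n+(1-\tau\lambda)\mathcal N(m,v)$, where
$$(1-\tau\lambda)\,m=-\frac{\tau w'}2-\tau\int z\,dn,\qquad(1-\tau\lambda)\,e^{m+v/2}=1-\tau\int e^z\,dn .$$
These equations give $m=O(\tau)$ and $v=\tau w'\theta'+O(\tau^2)>0$. They state exactly that (2.2) holds with $W'$ in place of $W$.

Let $U$ be independent of all this, with a smooth density that vanishes outside $[-1,1]$ and is positive inside. Let $P$ be the law of $(X+\delta U,W',Z)$. It is consistent by the tower property.

**Step 3: the entropy.** By convexity, the entropy of the kernel of $Z$ with respect to $N^\tau_{w'}$ is at most
$$\frac{\theta'-1-\ln\theta'}2+\int\frac{z^2}{2w'}\,n(dz)+o(1)=j(\kappa')+o(1).$$
Replacing $W$ by $W'$ does not increase the mutual information with $X$. The shift by $\delta U$ costs at most $C\delta$, by convexity and because $\ln p$ is Lipschitz. Replacing $p$ by $p_{t_\tau}$ in the reference costs $o(1)$. The chain rule gives $H(P|\bar P^\tau)\le I(\Gamma)+C\delta+o(1)$, where $C$ depends on $\Gamma$.

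**Step 4: the data.** Let $\eta_\delta$ be the density of $\delta U$. Then $\alpha_0=p*\eta_\delta$, so $\|\alpha_0-p\|\le C\delta$. Similarly $\|(bp)*\eta_\delta-bp\|\le C\delta$. The profile $d$ differs from $(bp)*\eta_\delta$ through four changes.

- Jump sizes were moved by at most $\delta^2$. By the coupling above and the bound $|\eta'_\delta|\le C\delta^{-2}$, the density at $y$ changes by at most $C\int_{y-2\delta}^{y+2\delta}bp\le C\delta\,p(y)$.
- The mixture with $\delta_0$ changes it by at most $C\delta\,p$.
- Replacing $W$ by $W'$ multiplies it by $1+o(1)$.
- In $\hat P$, the atom at $0$ is replaced by a reweighted Gaussian of the same mass, which gives $\{|z|>y\}$ a mass $O(e^{-y^2/(C\tau)})$. Since $X$ has density $p$, $\ln p$ is Lipschitz, and $\eta_\delta$ is Lipschitz with compact support, the change is $o(1)\,p$.

Thus $\|d-bp\|\le C\delta+o(1)$. In particular, the profile before convolution with $\eta_\delta$ gives mass $O(p(y))$ to $[y-\delta,y+\delta]$. The first two derivatives of $d$ are therefore $O(p)$, and (3.2) gives $\|\alpha_1-\alpha_0\|=O(\tau)$. It remains to choose $\delta$ small. □

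*Proof of Lemma 9.* **Step 1: a signed kernel.** On $[-1,1]$, the functions $1$, $(e^{\sqrt\tau u}-1)/\sqrt\tau$ and $2\ell(\sqrt\tau u)/\tau$ converge uniformly to $1,u,u^2$. Inverting their Gram matrix gives a signed density $\chi$, carried by $[-\sqrt\tau,\sqrt\tau]$ and bounded by $C/\sqrt\tau$, such that
$$\int\chi=\int e^z\chi=0,\qquad\int-2z\,\chi=\tau .$$
Hence $|\chi|\le C_0N_w^\tau$ for all $w\in\mathbb W$. Put $M=8w_+C_0$.

Let $(\bar\alpha_0,\bar\alpha_1,\bar d)$ be the data of $\bar P^\tau$. They are continuous, and they tend to $(p,p,\bar wp)$ in norm because $\ln p$ is Lipschitz. Set
$$(\alpha_0',\alpha_1',d')=(1+M)(\alpha_0,\alpha_1,d)-M(\bar\alpha_0,\bar\alpha_1,\bar d).$$
This triple satisfies (3.2), with $\int\alpha_0'=1$ and $\int d'=\bar w^\tau$. It is within $(1+M)\varepsilon_1+o(1)$ of $(p,p,\bar wp)$. For small $\varepsilon_1$ and $\tau$, the three functions are positive, and $b=d'/\alpha_1'$ is continuous and uniformly as close to $\bar w$ as we wish.

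**Step 2: an exact martingale kernel.** Run the diffusion with generator $\frac b2(\partial_x^2-\partial_x)$ from $x$ until an independent exponential time of mean $\tau$. Let $Q_x$ be the law of its increment. For bounded continuous $\phi$, the function $u(x)=\int\phi(x+z)Q_x(dz)$ solves the resolvent equation
$$u-\frac{\tau b}2(u''-u')=\phi,$$
and $u,u',u''$ are bounded. Testing (3.2) against $u$ gives $\int\phi\,\alpha_1'=\int u\,\alpha_0'$. So $Q$ carries $\alpha_0'$ to $\alpha_1'$.

Moreover $\int e^z\,dQ_x=1$ and $\int-2z\,dQ_x=\tau m(x)$, where $m(x)=\int b(x+z)Q_x(dz)$. The function $m$ is uniformly close to $\bar w$, and
$$\int m\,\alpha_0'=\int b\,\alpha_1'=\bar w^\tau.\tag{9.1}$$

We have $\int z^2\,dQ_x\le C\tau$. By Tanaka's formula, the expected local time of the stopped diffusion at any level is at most $C\sqrt\tau$. The occupation formula then bounds the density of $Q_x$ by $C/\sqrt\tau$. These two bounds give $H(Q_x|N_w^\tau)\le C$, uniformly in $x$ and $w$.

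**Step 3: attaching the VIX.** Let
$$r(x,w)=1+\frac{(m(x)-\bar w^\tau)(w-\bar w^\tau)}{\operatorname{Var}\nu^\tau}.$$
For small $\varepsilon_1$ and $\tau$ we have $0\le r\le2$, $\alpha_0'\le2p_{t_\tau}$ and $|w-m|\le2w_+$. Define
$$(1+M)\,P=M\bar P^\tau+\alpha_0'(x)\,dx\;r(x,w)\,\nu^\tau(dw)\,\big[Q_x+(w-m(x))\chi\big](dz).$$
This measure is nonnegative by the choice of $M$. The bracket has mass one and satisfies (2.2), so $P$ is a consistent law. By (9.1), $W\sim\nu^\tau$.

The probability $r(x,\cdot)\nu^\tau$ has mean $m(x)$, so the term in $\chi$ disappears from the law of $(X,Z)$. Hence $X\sim\alpha_0$ and $X+Z\sim\alpha_1$, and the profile is $d$ by (3.2). Finally, $P\le C\big(\bar P^\tau+\mu_{t_\tau}\otimes\nu^\tau\otimes Q\big)$, so Step 2 gives $H(P|\bar P^\tau)\le C$. □
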